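# Tight Worst-Case Bounds on the Total Accuracy of State and Adjoint Solves in Inexact SQP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy an algorithm for minimizing $f(y,u)$ subject to $C(y,u)=0$ must request from its linear solvers. A solve that reduces a residual by the factor $2^{-j}$ counts as $j$ bits. Suppose that the first and second derivatives of $f$ and $C$ are bounded by one, that $\|C_y^{-1}\|\le\kappa$ with $\kappa\ge12$, and that the starting point is feasible. Let the reduced objective have Hessian bound $L\le2\kappa^3$ and initial optimality gap $D$. For sufficiently small $\epsilon$, reaching a reduced gradient of norm at most $\epsilon$ takes

$$\Theta\big(LD\,\epsilon^{-2}\log(4\kappa^3/L)\big)$$

bits for the linearized state equation, and the same order for the adjoint equation. Here a Jacobian product counts as $1/\kappa$ bits, and the worst case is over all dimensions and all solvers that meet the requested residual tolerance. The lower bound holds for randomized algorithms with arbitrary warm starts and recycling. Extra work on one equation does not lower the bound for the other. The upper bound is attained by a reduced SQP method that uses none of $\kappa$, $L$, $D$.

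**Keywords.** Nonlinear programming, SQP methods, inexact linear solvers, adjoint equations, oracle complexity

**AMS subject classification.** 49M37, 65Y20, 90C55, 90C60

## 1. Introduction

In this paper we ask how far the accuracy requirements of inexact sequential quadratic programming (SQP) algorithms can be relaxed. We consider

$$\min f(y,u)\quad\text{s.t.}\quad C(y,u)=0, \tag{1.1}$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and $C:\mathbb R^n\to\mathbb R^m$. When the constraint is a discretized partial differential equation, much of the computing time goes into the linearized state equation and the adjoint equation,

$$C_y(y,u)z=d,\qquad C_y(y,u)^Tz=d. \tag{1.2}$$

For a linearly convergent solver, this time is essentially proportional to the number of bits by which the residual is reduced.

Heinkenschloss and Vicente [9] gave residual tolerances for (1.2) under which a class of trust-region SQP algorithms converges globally. Among their goals [9, §4] were tolerances that are as loose as possible and that involve no unknown problem constants. In particular, their stopping rule for the adjoint solver avoids any estimate of $\|C_u^TC_y^{-T}\|$ [9, Lemma 5.1]. Their conditions are sufficient ones. They leave open how much accuracy is necessary, whether one equation in (1.2) can be neglected if the other is solved well, and whether ignorance of the constants has a price.

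We answer these questions, up to absolute constants, for the problem class in the abstract. Put $\Lambda=\log_2(4\kappa^3/L)$. For small $\epsilon$ and large dimension, every algorithm needs $\Omega(\Lambda LD\epsilon^{-2})$ bits for *each* equation in (1.2) in the worst case (Theorem 3.5). Thus a method that takes $O(LD\epsilon^{-2})$ iterations must spend $\Omega(\Lambda)$ bits on each equation in an average iteration. If $L\le\kappa$, this holds even for a linear state equation, where the matrix never changes and all earlier solves can be recycled. A simple method whose only input is $\epsilon$ attains the bound (Theorem 4.3). Stationarity is measured by the gradient of the reduced objective. For the unweighted optimality measure of [9] we prove the same order when $L\le1/\kappa$, and a weaker bound otherwise.

Complexity bounds for SQP methods, such as those in [6, 17], count outer iterations. For bilevel problems, the inner work of an inexact trust-region method is estimated at order $\epsilon^{-2}\log(1/\epsilon)$ in [7]. Warm starts are known to remove the factor $\log(1/\epsilon)$ for gradient methods [1, 10], and they are also the basis of one-shot methods [8]. Our lower bound identifies the logarithm that cannot be removed.

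The basic lower bound $\Omega(LD\epsilon^{-2})$ for unconstrained problems is due to Carmon, Duchi, Hinder, and Sidford [3]. For affine constraints and methods obeying a span condition, the condition number of the constraint matrix appears as an additional factor [13, 18]. The closest work is that of Chen, Ji, and Zhang [4] on bilevel problems, where $C_y$ is symmetric positive definite. They prove a lower bound $\Omega(\kappa^{5/2}\epsilon^{-2})$ for deterministic algorithms, which is tight up to logarithms for quadratic lower levels. None of these oracle models contains a linear solver. Paing and Jacot [15] give lower bounds for convex minimization in which each approximate gradient has a prescribed price. In our setting the price of an accurate gradient is not prescribed, because it depends on all earlier solves. To our knowledge, neither the necessity of the factor $\Lambda$ nor separate bounds for the two equations were known.

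Section 2 defines the problem class and the measure of work. Section 3 constructs the example and proves the lower bound, and section 4 presents the matching algorithm. Section 5 draws consequences for implementations, and section 6 lists what remains open.

As in [9], we write $x=(y,u)$, $J=(C_y\mid C_u)$, and $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. The components of $C$ are $c_i$. Norms are Euclidean or spectral, $e_1$ is the first unit vector, and $\Pi_E$ is the orthogonal projector onto a subspace $E$.

## 2. The black-box formulation and the cost of inexactness

The class $\mathcal P(\kappa,L,D)$ consists of the problems (1.1), of any dimension, that satisfy P.1–P.3 below.

**P.1** The functions $f$ and $C$ are twice continuously differentiable on $\mathbb R^n$. For all $x$ and all unit vectors $w$, the norms of $\nabla f(x)$, $\nabla^2f(x)$, $J(x)$, and $\sum_iw_i\nabla^2c_i(x)$ are at most one.

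**P.2** The matrix $C_y(x)$ is invertible and $\|C_y(x)^{-1}\|\le\kappa$ for all $x$.

These conditions imply $\kappa\ge1$, and they imply assumptions A.1–A.3 of [9] on every bounded open set. Hadamard's theorem [14, §5.3] states that a $C^1$ map of $\mathbb R^m$ to itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Hence $C(y,u)=0$ has a unique solution $y(u)$, and

$$\|y-y(u)\|\le\kappa\|C(y,u)\|. \tag{2.1}$$

The reduced objective is $\widehat f(u)=f(y(u),u)$.

**P.3** We have $C(0)=0$, $\|\nabla^2\widehat f(u)\|\le L$ for all $u$, and $\widehat f(0)-\inf\widehat f\le D$.

A control $u$ is *$\epsilon$-stationary* if $\|\nabla\widehat f(u)\|\le\epsilon$. Let

$$W=\begin{pmatrix}-C_y^{-1}C_u\\ I\end{pmatrix},\qquad g=W^T\nabla f,$$

so that $\nabla\widehat f(u)=g(y(u),u)$. For a pair $(x,\lambda)$, the adjoint residual is $e=\nabla_y\ell(x,\lambda)$ and the approximate reduced gradient is $\widehat g=\nabla_u\ell(x,\lambda)$.

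**Lemma 2.1.** *Under P.1 and P.2 we have $\|\nabla^2\widehat f\|\le2\kappa^3$ and*

$$\|g(x)-\nabla\widehat f(u)\|\le2\kappa^3\|C(x)\|,\qquad\|\widehat g-g(x)\|\le\kappa\|e\|. \tag{2.2}$$

*If $\|e\|\le1$, then $\|\nabla_{xx}^2\ell(\cdot,\lambda)\|\le3\kappa$ everywhere, and*

$$|\ell(x,\lambda)-\widehat f(u)|\le\kappa\|e\|\,\|C(x)\|+\tfrac32\kappa^3\|C(x)\|^2. \tag{2.3}$$

*Proof.* We have $\|W\|^2=1+\|C_y^{-1}C_u\|^2=\|C_y^{-1}J\|^2\le\kappa^2$. The identity $g=W^T\nabla_x\ell(\cdot,\lambda)$ holds for every fixed $\lambda$. It gives $g-\widehat g=-C_u^TC_y^{-T}e$, and hence the second bound in (2.2).

Differentiate the identity at $x$, with the multiplier fixed at $\bar\lambda=-C_y(x)^{-T}\nabla_yf(x)$. Only the upper block of $W$ varies, and $\nabla_y\ell(x,\bar\lambda)=0$. Thus $g'(x)=W^T\nabla^2_{xx}\ell(x,\bar\lambda)$, which has norm at most $\kappa(1+\kappa)\le2\kappa^2$. With $\nabla^2\widehat f=g'W$ and (2.1), this gives the Hessian bound and the first bound in (2.2).

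If $\|e\|\le1$, then $\|\lambda\|=\|C_y^{-T}(e-\nabla_yf)\|\le2\kappa$, which bounds $\nabla^2_{xx}\ell$. Expanding $\widehat f(u)=\ell(y(u),u,\lambda)$ about $y$ and using (2.1) gives (2.3). ∎

We may therefore assume $L\le2\kappa^3$, so that

$$\Lambda=\log_2(4\kappa^3/L)\ge1.$$

An algorithm learns about the problem through five kinds of calls.

- A *state solve* takes $x$, $d$, and $\zeta\in[0,1)$, and returns $z$ with $\|C_y(x)z-d\|\le\zeta\|d\|$.
- An *adjoint solve* does the same for $C_y(x)^T$.
- A *state product* takes $x,v$ and returns $C(x)$ and $J(x)v$.
- An *adjoint product* takes $x,w$ and returns $J(x)^Tw$.
- A *free call* takes $x,w,v$ and returns $f(x)$, $\nabla f(x)$, and $\nabla^2_{xx}\ell(x,w)v$.

Any solver that meets the residual bound is *admissible*. Each call, and the final output, may be an arbitrary measurable function of the earlier answers and a random seed. Warm starts and recycling are included, since a solve started from $z_0$ is a call with right-hand side $d-C_yz_0$.

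The *state work* of a run is

$$\mathcal W_s=\sum_{\text{state solves}}\min\{\log_2(1/\zeta),\Lambda\}+\frac{\#\{\text{state products}\}}{\kappa}. \tag{2.4}$$

The *adjoint work* $\mathcal W_a$ is defined in the same way. Products must be charged, because $O(\kappa)$ of them can replace one bit of a solve (see section 5.1). The cap $\Lambda$ only strengthens the lower bound, since even an exact solve is charged just $\Lambda$ bits. The upper bound holds without the cap.

## 3. A lower bound for all algorithms

In our example the controls $u_1,\dots,u_T$ can only be discovered one after another. Each $u_i$ drives two long lines of states, $p_i$ and $q_i$, and the objective couples the end of $p_{i-1}$ to the end of $q_i$. An algorithm must travel up $q_i$ to find $u_i$, which takes adjoint information. It must then travel down $p_i$, which takes state information. The signal decays along each line, so a solver can meet a loose tolerance without reaching the other end.

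The insertion of linear chains between the links of a nonconvex chain comes from [12, 18]. Amplification by an ill-conditioned state equation is used in [4].

### 3.1. The main components of the example

#### 3.1.1. A chain with a small gradient

The function of [3] with $T$ links has gradients of order $\sqrt T$. To satisfy P.1 and P.2 for arbitrary $D$, we need gradients of order $o(\sqrt T)$. We use a variant of the links of [3], arranged in groups whose weights sum to at most one. Smooth switches appear in [2], and a two-level chain for nonsmooth functions appears in [11].

Let $M\ge2$ be an integer, $B=M^3$, and $T=M^4$. Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,\frac12]$ and $\sigma=1$ on $[1,\infty)$. Define

$$\phi(t)=\tfrac12+\tfrac1\pi\arctan t,\qquad \psi(s,t)=\tfrac12\big(1+\sigma(s)\phi(t)-\sigma(-s)\phi(-t)\big),$$

$$\omega(t)=\int_0^t\big(\sigma(s)+\sigma(-s)\big)\big(1-\sigma(s/(2B))\big)\,ds.$$

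The function $\psi$ takes values in $[0,1]$, is nondecreasing in both arguments, and has bounded first and second derivatives. It equals $\frac12$ for $|s|\le\frac12$, and $\partial_t\psi\ge1/(4\pi)$ for $|s|\ge1\ge|t|$.

The function $\omega$ satisfies $0\le\omega'\le1$ and $\omega\le2B$. It vanishes on $[-\frac12,\frac12]$ and is constant on $[2B,\infty)$. Moreover, $\omega'(t)=1$ if $|t|\ge1$ and $t\le B$.

For $\xi,\eta\in\mathbb R^T$ put $\xi_0=1$, $a_0=1$, and, for $j=1,\dots,M$,

$$\sigma_j=\sigma(\xi_{jB}/B),\qquad a_j=\sigma_1\cdots\sigma_j,\qquad\Psi_j=\sum_{i=(j-1)B+1}^{jB}\psi(\xi_{i-1},\eta_i).$$

Then set

$$h(\xi,\eta)=-\sum_{j=1}^M\Big(a_{j-1}\big[(1-\sigma_j)\Psi_j+\sigma_jB\big]+\omega(\xi_{jB})\Big),\qquad H(\xi)=h(\xi,\xi). \tag{3.1}$$

**Lemma 3.1.** *There is an absolute constant $K\ge1$ such that:*

1. *$\|\nabla h\|\le KT^{3/8}$, $\|\nabla^2h\|\le K$, $h(0)\le0$, and $h\ge-3T$.*
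2. *On the set $\{|\xi_i|<\frac12\}$, the function $h$ does not depend on $\xi_i$, nor on $\eta_{i+1}$ if $i<T$.*
3. *If $|\xi_T|<1$, then $\partial_iH(\xi)\le-1/(4\pi)$ for some $i$.*
4. *$\xi_i\,\partial_iH(\xi)\ge-4KT^2$ for all $\xi$ and $i$.*

*Proof.* 1. Write

$$-h=\sum_j\big[(a_{j-1}-a_j)\Psi_j+Ba_j+\omega(\xi_{jB})\big].$$

The weights $a_{j-1}-a_j$ are nonnegative and sum to at most one. The terms of $\Psi_j$ depend on disjoint sets of variables, so

$$0\le\Psi_j\le B,\qquad\|\nabla\Psi_j\|=O(\sqrt B),\qquad\|\nabla^2\Psi_j\|=O(1).$$

The function $a_j$ depends on at most $M$ variables, so $\|\nabla a_j\|=O(\sqrt M/B)$ and $\|\nabla^2a_j\|=O(M/B^2)$. The $\omega$-terms together have a gradient of norm at most $\sqrt M$ and a bounded diagonal Hessian. By the product rule,

$$\|\nabla h\|=O\big(\sqrt B+M^{3/2}\big)=O(T^{3/8}),\qquad\|\nabla^2h\|=O\big(1+M^{3/2}/\sqrt B+M^2/B\big)=O(1).$$

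Each summand in (3.1) is at most $3B$ and is nonnegative at the origin. This gives the bounds on the values.

2. On this set $\psi(\xi_i,\eta_{i+1})=\frac12$. If $i=jB$, then also $\sigma_j=0$ and $\omega(\xi_i)=0$.

3. Since $0\le\Psi_j\le B$, the sum in (3.1) is nondecreasing in each $\sigma_j$ and each $\Psi_j$. These in turn are nondecreasing in all variables. Hence every contribution to a partial derivative of $H$ through some $\sigma_j$, $\Psi_j$, or $\omega$ is nonpositive. It suffices to find one large contribution.

Let $j$ be the first index with $\xi_{jB}<B$, so that $a_{j-1}=1$. If $|\xi_{jB}|\ge1$, then $\omega'(\xi_{jB})=1$ and we are done. Otherwise $\sigma_j=0$, and $\Psi_j$ has weight one. Let $i$ be the first index in group $j$ with $|\xi_i|<1$. Then $|\xi_{i-1}|\ge1$, and so $\partial_t\psi(\xi_{i-1},\xi_i)\ge1/(4\pi)$.

4. The product is nonnegative if $\xi_i\le0$. If $0<\xi_i<2B$, its modulus is at most $4BKT^{3/8}\le4KT^2$. If $\xi_i\ge2B$, then $\partial h/\partial\xi_i=0$, and $|\partial_iH|\le\phi'(\xi_i)\le1/\xi_i$. ∎

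#### 3.1.2. Vector variables

To defeat randomized algorithms, we replace each scalar variable by a block in $\mathbb R^N$. No estimate in sections 3.1 and 3.2 depends on $N$. As in [3], a soft normalization and a radial term make long query vectors harmless.

Let $R=2000KT^3$. For $z\in\mathbb R^N$ put

$$\varrho=(1+\|z\|^2/R^2)^{1/2},\qquad\tau(z)=e_1^Tz/\varrho.$$

Differentiation gives

$$\nabla\tau=\frac1\varrho\Big(I-\frac{zz^T}{R^2\varrho^2}\Big)e_1,\qquad\nabla^2\tau=-\frac{e_1z^T+ze_1^T+(e_1^Tz)I}{R^2\varrho^3}+\frac{3(e_1^Tz)zz^T}{R^4\varrho^5}. \tag{3.2}$$

Hence $\varrho^{-3}\le\|\nabla\tau\|\le1$, $\;z^T\nabla\tau=\tau/\varrho^2$, and $\|\nabla^2\tau\|\le6/R$. For $v,w\in(\mathbb R^N)^T$, apply $\tau$ to each of the $T$ blocks and define

$$F(v,w)=h(\tau(v),\tau(w))-h(0),\qquad\chi(v)=\tfrac1{100}\sqrt{R^2+\|v\|^2},\qquad\widehat F(v)=F(v,v)+\chi(v).$$

**Lemma 3.2.** *We have $\|\nabla F\|\le KT^{3/8}$, $\|\nabla^2F\|\le2K$, $\|\nabla^2\widehat F\|\le5K$, and $\widehat F(0)-\inf\widehat F\le3T$. If $|\tau(v_T)|<1$, then $\|\nabla\widehat F(v)\|>1/200$.*

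*Proof.* The chain rule gives the gradient bound and $\|\nabla^2F\|\le K+6KT^{3/8}/R\le2K$. The function $\chi$ is minimal at zero, with $\|\nabla\chi\|\le1/100$ and $\|\nabla^2\chi\|\le1/(100R)$. The next two bounds now follow from Lemma 3.1(1).

For the last claim, suppose first that $\|v\|\le R$. Then $\varrho\le\sqrt2$ in every block, and Lemma 3.1(3) gives

$$\|\nabla\widehat F(v)\|\ge\frac{2^{-3/2}}{4\pi}-\frac1{100}>\frac1{200}.$$

If $\|v\|>R$, then Lemma 3.1(4) and $z^T\nabla\tau=\tau/\varrho^2$ give

$$\frac{v^T\nabla\widehat F(v)}{\|v\|}\ge\frac1{100\sqrt2}-\frac{4KT^3}R>\frac1{200}.\qquad∎$$

#### 3.1.3. The lines

Let $\kappa\ge12$ and set

$$\beta=6/\kappa,\qquad\gamma=1-\beta,\qquad\bar\gamma=\sqrt{1-\gamma^2},\qquad r=2+\lfloor\kappa\Lambda/48\rfloor.$$

Since $\kappa\Lambda\ge12$,

$$\kappa\Lambda/48\le r+1\le\kappa\Lambda/3. \tag{3.3}$$

A *line* is a vector $z=(z_0,\dots,z_r)$ with blocks in $\mathbb R^N$. Define the linear map $S$ by

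$$(Sz)_0=\gamma z_0,\quad(Sz)_1=\bar\gamma z_0,\quad(Sz)_j=z_{j-1}\ \ (2\le j<r),\quad(Sz)_r=\bar\gamma z_{r-1}+\gamma z_r.$$

Then $\|Sz\|^2=\sum_{j\le r-2}\|z_j\|^2+\|\bar\gamma z_{r-1}+\gamma z_r\|^2\le\|z\|^2$.

The solution of $z=\gamma Sz+(v,0,\dots,0)$ has $z_0=v/\bar\gamma^2$, $\;z_j=\gamma^jv/\bar\gamma$ for $0<j<r$, and

$$z_r=\alpha v,\qquad\alpha=\gamma^r/\bar\gamma^2. \tag{3.4}$$

Because $\beta\le\frac12$, we have $\gamma\ge4^{-\beta}\ge\frac12$. Therefore $\gamma^{2r}\ge2^{-4-\Lambda/2}$. Together with $\bar\gamma^2\le12/\kappa$, this yields

$$\alpha^2\ge\sqrt{L\kappa}\,/\,4608. \tag{3.5}$$

### 3.2. Statement of the example

Given $\epsilon>0$, put

$$\nu=2\cdot10^7K\epsilon/L,\qquad\mu=200\epsilon\nu,\qquad M=\big\lfloor(D/(3\mu))^{1/4}\big\rfloor.$$

Thus $\mu/\nu^2=10^{-5}L/K$. For small $\epsilon$ we have $M\ge2$ and

$$D/(48\mu)\le T\le D/(3\mu). \tag{3.6}$$

The control is $u=(u_1,\dots,u_T)$ with $u_i\in\mathbb R^N$. The state consists of a scalar $y_0$ and of lines $p_i,q_i$, $i=1,\dots,T$. Let

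$$\Phi(y)=\mu F\Big(\frac{(p_{i,r})_i}{\alpha\nu},\frac{(q_{i,r})_i}{\alpha\nu}\Big).$$

Set $\vartheta=0$ if $L\le\kappa$, and $\vartheta=1$ otherwise. Let $G(y,u)$ be the map whose $y_0$-, $p_i$-, and $q_i$-components are

$$\gamma y_0+2\vartheta\beta\Phi(y),\qquad\gamma Sp_i+(u_i,0,\dots,0),\qquad\gamma Sq_i+(u_i,0,\dots,0).$$

The example is

$$f(y,u)=\tfrac12y_0+(1-\vartheta)\Phi(y)+\mu\chi(u/\nu),\qquad C(y,u)=\tfrac13\big(y-G(y,u)\big). \tag{3.7}$$

**Lemma 3.3.** *Let $\epsilon$ be sufficiently small, depending only on $\kappa,L,D$. Then (3.7) belongs to $\mathcal P(\kappa,L,D)$, and $\|G_y\|\le1-3/\kappa$. If $|\tau(u_T/\nu)|<1$, then $\|\nabla\widehat f(u)\|>\epsilon$.*

*Proof.* By Lemma 3.2, (3.5), and (3.6),

$$\|\nabla\Phi\|\le\frac{200K\epsilon T^{3/8}}\alpha=O(\epsilon^{1/4}),\qquad\|\nabla^2\Phi\|\le\frac{2K\mu}{\alpha^2\nu^2}\le\frac1{10}\sqrt{L/\kappa}.$$

Take $\epsilon\le\frac18$ so small that $\|\nabla\Phi\|\le\frac14$ and $R\ge L$. Then $\|\nabla f\|\le\frac12+\frac14+2\epsilon\le1$. The Hessian of $f$ is block diagonal in $(y,u)$, with blocks of norm at most $\frac1{10}$ and $L/R$.

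Next, $\|G_y\|\le\gamma+\beta/2=1-3/\kappa$ and $\|G_u\|=\sqrt2$. Hence $\|C_y^{-1}\|\le\kappa$ and $\|J\|\le\sqrt6/3$. Only the $y_0$-component of $C$ can be nonlinear. Its Hessian has norm at most $\frac4\kappa\cdot\frac1{10}\sqrt{L/\kappa}<1$. This proves P.1 and P.2.

Clearly $C(0)=0$. By (3.4), feasible points satisfy $p_{i,r}=q_{i,r}=\alpha u_i$ and $y_0=2\vartheta\Phi$. Therefore $\widehat f(u)=\mu\widehat F(u/\nu)$. The remaining claims follow from Lemma 3.2 and (3.6). ∎

The state solver is Richardson's iteration. It returns

$$z=3\sum_{j=0}^kG_y(x)^jd,\qquad k=\big\lfloor\tfrac\kappa3\log_2(1/\zeta)\big\rfloor, \tag{3.8}$$

with $k=\infty$ if $\zeta=0$. The residual has norm at most $(1-3/\kappa)^{k+1}\|d\|\le\zeta\|d\|$, so this solver is admissible. The adjoint solver uses $G_y^T$ in place of $G_y$.

### 3.3. The work required by the example

We list all blocks other than $y_0$ by concatenating, for $i=1,\dots,T$, the sequences

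$$q_{i,r},\ \ \underbrace{q_{i,r-1},\dots,q_{i,0},\,u_i}_{r+1\text{ adjoint blocks}},\ \ \underbrace{p_{i,0},\dots,p_{i,r}}_{r+1\text{ state blocks}}.$$

A counter $t$, initially equal to one, declares the first $t$ blocks *open* and the others *closed*. It advances by two kinds of moves.

- An *adjoint move* opens block $t+1$ if that is an adjoint block.
- A *state move* opens block $t+1$ if that is a state block. If it opens $p_{i,r}$ with $i<T$, it also opens $q_{i+1,r}$.

In all other cases a move does nothing. A product makes one move of its kind, a solve (3.8) makes $k$ such moves, and a free call makes none.

Consecutive moves of one kind open at most $r+1$ blocks of that kind. By (3.3), the number of blocks of its own kind that a solve opens is therefore at most

$$\min\{k,r+1\}\le\tfrac\kappa3\min\{\log_2(1/\zeta),\Lambda\}. \tag{3.9}$$

For a subspace $E\subset\mathbb R^N$, put $E_b=E+\mathbb Re_1$ if block $b$ is open, and $E_b=E$ if it is closed. Let $X(E,t)$ be the space of vectors whose block $b$ lies in $E_b$ for every $b$. The component $y_0$ is unrestricted. Vectors in $\mathbb R^m$ or $\mathbb R^{n-m}$ are padded with zero blocks.

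**Lemma 3.4.** *Let $\|\Pi_Ee_1\|<1/(2R)$. Then $|\tau(z)|<\frac12$ for all $z\in E$. If the input vectors of a call for (3.7), (3.8) lie in $X(E,t)$, then its output vectors lie in $X(E,t')$, where $t'$ is the counter after the call.*

*Proof.* For $z\in E$ we have $|\tau(z)|\le\|\Pi_Ee_1\|\,\|z\|/\varrho\le R\|\Pi_Ee_1\|<\frac12$.

The block $q_{1,r}$ is always open, and $q_{i+1,r}$ is closed only if $p_{i,r}$ is closed. By Lemma 3.1(2), near a point $x\in X(E,t)$ the function $\Phi$ therefore depends on open blocks only. So the closed blocks of $\nabla\Phi$ and $\nabla^2\Phi\,v$ vanish. By (3.2), each open block is a linear combination of $e_1$ and the corresponding blocks of $x$ and $v$.

For the $\chi$-term, each block of the gradient and of a Hessian product is a combination of the corresponding blocks of $x$ and $v$ alone. Thus all these vectors lie in $X(E,t)$. This settles free calls and the contribution of $\Phi$ to $G'(x)^Tw$. In $G(x)$ and $G'(x)v$, the function $\Phi$ affects only the $y_0$-component.

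The linear part of $G$ sends scalar multiples of each block to the block itself and along the arrows

$$u_i\to p_{i,0}\to\dots\to p_{i,r},\qquad u_i\to q_{i,0}\to\dots\to q_{i,r}.$$

Every arrow joins neighbors in the list, and those that point forward in the list end in state blocks. For the transpose the arrows are reversed, and those that point forward end in adjoint blocks. This proves the claim for products. Applying it to each factor in (3.8) proves it for solves. If $k=\infty$, we use that the counter becomes constant and that $X(E,t')$ is a finite-dimensional subspace. ∎

We now hide the direction $e_1$ by rotating each block independently. The linear part of $C$ reacts to arbitrarily small components of a query, so the argument of [3] does not apply directly. We absorb these reactions into one common subspace $E$. This is related to the reduction of adaptive matrix-vector queries to block Krylov methods in [5].

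**Theorem 3.5.** *There is an absolute constant $c_*>0$ with the following property. Let $\kappa\ge12$, $0<L\le2\kappa^3$, $D>0$, and $0<\epsilon\le\epsilon_0(\kappa,L,D)$. For every integer $Q\ge1$ there is a random problem in $\mathcal P(\kappa,L,D)$, with admissible solvers and with a dimension that depends on $Q$ and the other parameters, on which every algorithm making at most $Q$ calls behaves as follows. With probability at least $9/10$, either its output is not $\epsilon$-stationary or*

$$\min\{\mathcal W_s,\mathcal W_a\}\ \ge\ c_*\,\Lambda\,\frac{LD}{\epsilon^2}. \tag{3.10}$$

*If $L\le\kappa$, the constraint function of the problem is linear.*

The number $Q$ is arbitrary and does not appear in (3.10). It only prevents the algorithm from reading the entire Jacobian.

*Proof.* Let $Z=T(2r+3)(3Q+1)$ and choose $N\ge Z+1+40R^2Z$. Draw independent Haar-distributed orthogonal matrices $U_b$, one for each block. Let $U$ act as $U_b$ on block $b$ and as the identity on $y_0$. The random problem has objective $f(U^Tx)$ and constraint function $UC(U^Tx)$.

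A call is answered by applying $U^T$ to its input vectors, calling (3.7), (3.8), and applying $U$ to the output vectors. Membership in $\mathcal P(\kappa,L,D)$ and admissibility are preserved. If $L\le\kappa$, then $\vartheta=0$ and the constraint is linear.

Fix the seed of the algorithm. We reveal $U$ gradually, starting from $E=\{0\}$, $t=1$, and the vector $U_1e_1$. We maintain the following invariant.

> The revealed information determines $E$, $t$, the restriction of each $U_b$ to $E_b$, and all answers given so far. Conditionally on it, the $U_b$ are independent and uniformly distributed among the orthogonal matrices with these restrictions.

By invariance of Haar measure, the conditional law keeps this form whenever we reveal $U_bv$ or $U_b^Tv$ for an already determined vector $v$. The known restriction of $U_b$ is then extended accordingly.

The inputs of the next call are determined by the revealed information. We process their blocks one at a time. Let $w$ be an input block at position $b$, and let $w'$ be its component orthogonal to $U_bE_b$. If $w'\ne0$, we reveal

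$$v=U_b^Tw'/\|w'\|,$$

which is uniformly distributed on the unit sphere of $E_b^\perp$. We replace $E$ by $E+\mathbb Rv$ and reveal $U_{b'}v$ for every block $b'$. In either case $U_b^Tw$ is now known and lies in $E_b$. We *abort* as soon as $\|\Pi_Ee_1\|\ge1/(2R)$.

If all inputs are processed without an abort, their images under $U^T$ are known and lie in $X(E,t)$. By Lemma 3.4, the unrotated answer is known and its vectors lie in $X(E,t')$. We advance the counter and reveal $U_be_1$ for the newly opened blocks. This determines the actual answer and restores the invariant. The final output of the algorithm is processed like an input.

There are at most $Z$ enlargements of $E$. Since $v\perp E$, each one increases $\|\Pi_Ee_1\|^2$ by $(e_1^Tv)^2$. The conditional expectation of this increase is at most $1/\dim E_b^\perp\le1/(N-Z-1)$. By Markov's inequality, the probability of an abort is at most

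$$\frac{4R^2Z}{N-Z-1}\le\frac1{10}.$$

Suppose that there is no abort. If the block $u_T$ is closed at the end, then the last block of the unrotated output lies in $E$. By Lemmas 3.4 and 3.3, the output is not $\epsilon$-stationary.

If $u_T$ is open, then at least $(T-1)(r+1)$ state blocks and at least as many adjoint blocks have been opened. From (2.4), (3.9), and (3.3) we obtain

$$\kappa\min\{\mathcal W_s,\mathcal W_a\}\ge(T-1)(r+1)\ge\frac{\kappa\Lambda T}{96}.$$

Now (3.6) and $\mu=4\cdot10^9K\epsilon^2/L$ give (3.10). Averaging over the seed completes the proof. ∎

## 4. An inexact SQP method that attains the bound

### 4.1. The main components of the algorithm

#### 4.1.1. The step

As in [9, Remark 4.4], one state solve serves for both the quasi-normal and the tangential component. The multiplier is corrected from its previous value, as in [1, 8, 10]. Given $(x,\lambda)$, the procedure $\mathrm{Step}(s_u,\zeta)$ produces $(x_+,\lambda_+)$ in two stages.

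1. Solve $C_y(x)s_y=-C(x)-C_u(x)s_u$ with tolerance $\zeta$. Put $s=(s_y,s_u)$ and $x_+=x+s$.
2. Solve $C_y(x_+)^Tz=-\nabla_y\ell(x_+,\lambda)$ with tolerance $\zeta$. Put $\lambda_+=\lambda+z$.

This takes one solve and at most two products of each kind, including the evaluation of $C$, $\ell$, $e$, and $\widehat g$ at the new pair.

In the analysis only, we measure the residuals by

$$\theta=\max\{\|C(x)\|,\ \|e\|/(9\kappa^2)\}.$$

If $\theta\le1/(9\kappa^2)$, then Lemma 2.1 gives

$$\|\widehat g-\nabla\widehat f(u)\|\le11\kappa^3\theta,\qquad|\ell(x,\lambda)-\widehat f(u)|\le11\kappa^3\theta^2. \tag{4.1}$$

**Lemma 4.1.** *Let $\|s_u\|=\Delta$, $\zeta\le\frac18$, and $\theta+\Delta\le1/(20\kappa^2)$. Then*

$$\theta_+\le2\zeta(\theta+\Delta)+5\kappa^2(\theta+\Delta)^2\le\tfrac12(\theta+\Delta).$$

*Proof.* The right-hand side of the state solve has norm at most $\theta+\Delta$. Hence $\|s_y\|\le2\kappa(\theta+\Delta)$ and $\|s\|\le3\kappa(\theta+\Delta)$. Taylor's theorem and Lemma 2.1 give

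$$\|C(x_+)\|\le\zeta(\theta+\Delta)+\tfrac12\|s\|^2,\qquad\|e_+\|\le\zeta\big(\|e\|+3\kappa\|s\|\big)\le9\kappa^2\zeta(2\theta+\Delta).$$

Both inequalities of the lemma follow. ∎

#### 4.1.2. The radius and the tolerance

When a step fails, the algorithm cannot tell whether the radius or the tolerance is at fault. We avoid this decision. A step of length $\Delta$ with $j$ bits is asked to decrease the Lagrangian by $\epsilon\Delta/8$, so its cost per unit of decrease is proportional to $j/\Delta$. We try the combinations in order of increasing cost and keep each one until it fails. Work done with a cheap but unreliable combination is not wasted, because its accepted steps also count toward the total decrease.

### 4.2. Statement of the algorithm

**Algorithm 4.2.** The input is $\epsilon\in(0,1)$.

**1** Set $x=0$. Compute $\lambda$ from $C_y(0)^T\lambda=-\nabla_yf(0)$ with tolerance $\epsilon^2$.

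**2** Run through the integer pairs $(i,j)$ with $i\ge0$ and $j\ge3$, in order of nondecreasing $j2^i$. For each pair set $\Delta=2^{-i}\sqrt\epsilon$ and $\zeta=2^{-j}$, and do the following.

- **2.1** While $\|C(x)\|+\|e\|>\epsilon^2$, replace $(x,\lambda)$ by the result of $\mathrm{Step}(0,\frac18)$.
- **2.2** If $\|\widehat g\|\le\frac34\epsilon$, stop and return $x$.
- **2.3** While $\|\widehat g\|>\frac12\epsilon$, compute $(x_+,\lambda_+)$ by $\mathrm{Step}(-\Delta\widehat g/\|\widehat g\|,\zeta)$. Accept it if $\ell(x_+,\lambda_+)\le\ell(x,\lambda)-\epsilon\Delta/8$. Otherwise discard it and go to the next pair.

### 4.3. Complexity of the algorithm

**Theorem 4.3.** *Let $0<L\le2\kappa^3$, $D>0$, and $0<\epsilon\le\epsilon_1(\kappa,L,D)$. On every problem in $\mathcal P(\kappa,L,D)$, and with any admissible solvers, Algorithm 4.2 returns $x=(y,u)$ with*

$$\|\nabla\widehat f(u)\|\le\|g(x)\|+2\kappa^3\|C(x)\|\le\epsilon.$$

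*Its work satisfies $\max\{\mathcal W_s,\mathcal W_a\}\le2000\,\Lambda LD\epsilon^{-2}$, even without the cap in (2.4).*

*Proof.* Throughout, $\epsilon$ is small in terms of $\kappa,L,D$, and the constants in $O(\cdot)$ may depend on these three numbers.

*Residuals.* Initially $\theta\le\epsilon^2$. Since $\Delta\le\sqrt\epsilon$, Lemma 4.1 shows by induction that $\theta\le\sqrt\epsilon$ at all iterates and trial points. Each pass through step 2.1 at least halves $\theta$. That loop therefore ends after $O(\log(1/\epsilon))$ passes, with $\theta\le\epsilon^2$ and with $u$ unchanged. If the algorithm stops, then (2.2) gives

$$\|\nabla\widehat f(u)\|\le\|g(x)\|+2\kappa^3\|C(x)\|\le\tfrac34\epsilon+2\kappa^3\epsilon^2\le\epsilon.$$

*A pair that does not fail.* Choose $(i_*,j_*)$ so that

$$\frac\epsilon{8L}<\Delta_*\le\frac\epsilon{4L},\qquad j_*=\lceil\Lambda\rceil+6\le8\Lambda.$$

Then $\zeta_*\le L/(256\kappa^3)$. Put $\delta=\epsilon/(100\kappa^3)$, and note that $\delta\le\Delta_*/6$.

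On entering step 2.3 with this pair, $\theta\le\epsilon^2\le\delta$. The bound $\theta\le\delta$ persists, because Lemma 4.1 gives

$$\theta_+\le4\zeta_*\Delta_*+20\kappa^2\Delta_*^2\le\frac{\epsilon}{256\kappa^3}+O(\epsilon^2)\le\delta.$$

By (4.1), the error in $\widehat g$ is then at most $\epsilon/8$, and the error in $\ell$ is at most $\epsilon\Delta_*/16$. Each trial step satisfies

$$\widehat f(u)-\widehat f(u_+)\ge\Delta_*\big(\|\widehat g\|-\epsilon/8\big)-\tfrac12L\Delta_*^2\ge\epsilon\Delta_*/4.$$

It therefore decreases $\ell$ by at least $\epsilon\Delta_*/8$ and is accepted. The loop can thus end only with $\|\widehat g\|\le\epsilon/2$, and then $\|\nabla\widehat f(u)\|\le5\epsilon/8$. After the next execution of step 2.1 we have $\|\widehat g\|\le5\epsilon/8+11\kappa^3\epsilon^2\le3\epsilon/4$, and the algorithm stops.

*Work.* Let $P=j_*2^{i_*}=O(\epsilon^{-1/2})$. At most $2P$ pairs satisfy $j2^i\le P$, and only these can reach step 2.3.

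Within one execution of step 2.3, the decreases of $\ell$ telescope. By (4.1), their sum exceeds the decrease of $\widehat f$ by at most $22\kappa^3\epsilon$. Summing over the accepted steps of any finite part of the run gives

$$\sum\epsilon\Delta/8\le D+44P\kappa^3\epsilon\le2D. \tag{4.2}$$

In particular every loop is finite, and the algorithm stops.

Each accepted step has $j/\Delta\le j_*/\Delta_*\le64\Lambda L/\epsilon$. By (4.2), these steps use at most $1024\,\Lambda LD\epsilon^{-2}$ bits of each kind. The discarded steps use at most $2P\cdot P=O(\epsilon^{-1})$ bits of each kind. Steps 1 and 2.1 use $O(\epsilon^{-1/2}\log(1/\epsilon))$ bits.

Every call of $\mathrm{Step}$ uses at least three bits and at most two products of each kind. Hence $\mathcal W_s$ and $\mathcal W_a$ are at most

$$\tfrac53\cdot1024\,\Lambda LD\epsilon^{-2}+O(\epsilon^{-1}),$$

which gives the assertion. ∎

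**Remark 4.4.** If $\kappa$ and $L$ are known, the pair $(i_*,j_*)$ can be used throughout. By (4.2), the algorithm then takes at most $128LD\epsilon^{-2}$ steps with $j_*$ bits each. The remaining solves use $O(\log(1/\epsilon))$ bits in total.

## 5. Consequences for implementations

### 5.1. Solvers of limited accuracy

Suppose that the state solver accepts only tolerances $\zeta\ge\zeta_s$, and the adjoint solver only $\zeta\ge\zeta_a$. The value $0$ describes a direct solver. A value such as $\frac12$ describes a multigrid cycle that halves the residual. The value $1$ means that the solver is missing.

Let $Q_\epsilon$ be the least $Q$ for which some algorithm with at most $Q$ calls finds an $\epsilon$-stationary control with probability at least $\frac12$. This is required for every problem in $\mathcal P(\kappa,L,D)$ and all admissible solvers.

**Corollary 5.1.** *Let $\kappa\ge12$, $0<L\le2\kappa^3$, $D>0$, and $\bar\zeta=\max\{\zeta_s,\zeta_a\}$. For $\epsilon$ sufficiently small in terms of $\kappa,L,D$,*

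$$Q_\epsilon=\Theta\left(\frac{LD}{\epsilon^2}\Big(1+\frac{\Lambda}{\max\{\log_2(1/\bar\zeta),\,1/\kappa\}}\Big)\right),$$

*with absolute constants.*

*Proof.* Put $b=\max\{\log_2(1/\bar\zeta),1/\kappa\}$. Each call adds at most $\min\{b,\Lambda\}$ to the work for the equation with the weaker solver. On the random problem of Theorem 3.5, inequality (3.10) holds with probability at least $\frac25$. This gives the lower bound.

For the upper bound we use Remark 4.4. A solve with $j\ge1$ bits can be obtained by iterative refinement from $O(1+j/\log_2(1/\bar\zeta))$ calls. It can also be obtained by conjugate gradients on the normal equations. Since $C_y$ has condition number at most $\kappa$, the relative residual after $k$ such iterations is at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^k$ [16]. Thus $O(\kappa j)$ products suffice. The better of the two methods takes $O(1+j/b)$ calls. ∎

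The table gives the order of $Q_\epsilon\,\epsilon^2/D$ in some special cases. In the last column, the Hessian bound in P.3 is no restriction.

| Solvers | $L=1$ | $L=2\kappa^3$ |
|---|---|---|
| both exact | $1$ | $\kappa^3$ |
| the weaker one halves the residual | $\log\kappa$ | $\kappa^3$ |
| one or both missing | $\kappa\log\kappa$ | $\kappa^4$ |

Only the weaker solver matters. In the worst case, an exact state solver without an adjoint solver is no better than no solver at all, and the same holds with the roles exchanged. This is so even though the symmetric part of $C_y$ in our example is at least $\kappa^{-1}I$, so that condition (5.2) of [9] holds.

### 5.2. The optimality measure

The convergence theorem of [9] is stated for $\|g(x)\|+\|C(x)\|$. If the infeasibility is given the weight $2\kappa^3$, then Theorems 3.5 and 4.3 apply unchanged, by (2.2). For the unweighted measure we have the following result.

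**Corollary 5.2.** *Let $L\le1$, and let algorithms return a point $x=(y,u)$. The probability statement of Theorem 3.5 remains true with "not $\epsilon$-stationary" replaced by $\|g(x)\|+\|C(x)\|>\epsilon$, provided that $\Lambda$ is replaced by $\log_2(2/L)$ in (2.4) and (3.10).*

*Proof.* Apply Theorem 3.5 with $L$, $D$, and $\epsilon$ all multiplied by $2\kappa^3$. This leaves $LD\epsilon^{-2}$ unchanged and turns $\Lambda$ into $\log_2(2/L)$. Divide the objective of the resulting problem by $2\kappa^3$. The new problem lies in $\mathcal P(\kappa,L,D)$, and each call to it is simulated by one call of the same kind to the old problem. Dividing the first inequality of (2.2) for the old problem by $2\kappa^3$ shows that the new one satisfies $\|\nabla\widehat f(u)\|\le\|g(x)\|+\|C(x)\|$. ∎

If $L\le1/\kappa$, then $\log_2(2/L)\ge\Lambda/4$, so this bound matches Theorem 4.3. For $L\ge1$, the case $L=1$ gives the lower bound $c_*D\epsilon^{-2}$. We do not claim tightness for the unweighted measure when $L>1/\kappa$.

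### 5.3. Tolerances tied to the trust-region radius

Condition (4.11) of [9] asks the tangential solve for a relative residual of at most $\xi_3\Delta_k\|s_u\|/\|C_us_u\|$. If $C_u$ is uniformly injective, this tends to zero with the radius $\Delta_k$. Remark 4.4 shows that the optimal order of work is attained by steps with a relative tolerance of order $L/\kappa^3$, which depends on neither the radius nor $\epsilon$. By Theorem 3.5, no rule for choosing tolerances can improve on this work by more than a constant factor in the worst case.

## 6. Conclusions

For the class $\mathcal P(\kappa,L,D)$ with $\kappa\ge12$, small $\epsilon$, and unrestricted dimension, an $\epsilon$-stationary control costs $\Theta(LD\epsilon^{-2}\log(4\kappa^3/L))$ bits for each of the two linear systems in (1.2). The stability constant of the state equation can be kept out of the algorithm, as Heinkenschloss and Vicente proposed, at the cost of only a constant factor. It cannot be kept out of the accuracy that the solvers have to deliver.

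Our bounds are asymptotic in $\epsilon$, and we have not optimized the absolute constants. Like [9], we assume bounded second derivatives. A uniform Lipschitz bound on them would exclude our example as $\epsilon\to0$, and the required accuracy for that class is not determined here. The sharp bound for the unweighted optimality measure with $L>1/\kappa$ also remains open.

## References

[1] M. Arbel and J. Mairal, *Amortized implicit differentiation for stochastic bilevel optimization*, in Proc. ICLR, 2022.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023), pp. 165–214.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[4] L. Chen, K. Ji, and J. Zhang, *On the condition number dependency in bilevel optimization*, arXiv:2511.22331, version of August 2026.

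[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, in Proc. FOCS, 2023.

[6] F. E. Curtis, M. J. O'Neill, and D. P. Robinson, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2112.14799.

[7] M. J. Ehrhardt and L. Roberts, *Inexact derivative-free optimization for bilevel learning*, arXiv:2006.12674.

[8] A. Hamdi and A. Griewank, *Reduced quasi-Newton method for simultaneous design and optimization*, Comput. Optim. Appl., 49 (2011), pp. 521–548.

[9] M. Heinkenschloss and L. N. Vicente, *Analysis of inexact trust-region SQP algorithms*, Tech. Report TR99-18, Department of Computational and Applied Mathematics, Rice University, 1999, revised 2000.

[10] K. Ji, J. Yang, and Y. Liang, *Bilevel optimization: Convergence analysis and enhanced design*, in Proc. ICML, 2021.

[11] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780.

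[12] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, in Proc. NeurIPS, 2021.

[13] W. Liu, Q. Lin, and Y. Xu, *Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems*, arXiv:2502.17770.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[15] A. Paing and A. Jacot, *Convex optimization is free when accuracy is expensive*, arXiv:2609.35418.

[16] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.

[17] O. Smee and F. Roosta, *Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints*, arXiv:2609.09683.

[18] H. Sun and M. Hong, *Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms*, IEEE Trans. Signal Process., 67 (2019), pp. 5912–5928.
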